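\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{df}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Dynamic Watermarking of Unknown Linear Gaussian\\ Time-Varying Systems from Finitely Many Secret Rehearsals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Autonomous vehicles and other cyber-physical systems act on measurements that an attacker may alter.
Dynamic Watermarking checks these measurements against a private excitation of the input.
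Its guarantees for linear time-varying (LTV) systems assume an exact model, yet in practice the tests are calibrated from finitely many attack-free runs of a route.
When the parameters can change at every step, no finite number of such rehearsals determines the model.

This paper shows that the model need not be determined.
Consider a Gaussian LTV closed loop with $p$ states, $q$ watermark inputs, and $r$ measurements.
Suppose that, uniformly in time, it is bounded, exponentially stable, and nondegenerate, and that the watermark is visible in every direction of its innovations.
Given the secret logs of $4p+2q+2r+1$ rehearsals, a pair of asymptotic tests containing no system parameters almost surely raises no false alarm and detects every causal sensor attack that changes the reported measurements with nonzero power.
The attacker may know the exact model and read the true measurements.
For autoregressive closed loops of any order and dimension, one rehearsal suffices and zero do not.
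Over $N$ steps, $O(\log N)$ secret rehearsals and known bounds on the system limit the undetected energy to $O(\sqrt N\log^{3/2}N)$ at fixed error probability.
This is within a logarithmic factor of the best possible with an exact model.
If the logs are disclosed, no finite number of rehearsals guarantees detection, even for scalar systems.
\end{abstract}

\section{Introduction}
A cyber-physical system can be operated safely only if its measurements can be trusted.
Dynamic Watermarking establishes this trust by adding a private random signal to the input and checking that the measurements respond to it correctly.
Porter et al.\ \cite{PorterLTV,PorterAV} extended the method to linear time-varying (LTV) systems, such as a vehicle following a route.
Deciding whether a response is correct appears to require the dynamics and the noise covariances at every point of the route, and these are rarely known.

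This paper proves that finitely many secret attack-free runs can replace that knowledge, under the assumptions of Section \ref{sec:model}.
The number of runs needed to reduce the undetected attack power to zero depends only on the dimensions of the system.

\subsection{Calibration of Autonomous Vehicles}
The tests in \cite{PorterAV} are normalized by averages over repeated runs of one route: 200 for a simulated car and 100 for a rover.
We call these runs \emph{rehearsals}.
If the parameters vary freely, each time step brings new unknowns and only one sample per rehearsal.
The estimation error therefore persists however long the route is, as in the problem of Neyman and Scott \cite{NS}.
One might expect an attacker who knows the true model to hide a persistent attack inside that error.
We show that this does happen when the rehearsal logs are disclosed, and that it can be prevented when they are secret.

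\subsection{Attack Detection Algorithms}
Mo and Sinopoli \cite{Mo} introduced watermarking against replay attacks.
Satchidanandan and Kumar \cite{SK} proved, for several classes of known time-invariant systems, that an arbitrary sensor attack passing their tests has zero distortion power.
Hespanhol et al.\ \cite{Hes} treated general known time-invariant systems under generalized replay attacks, which is also the attack class of \cite{PorterLTV,PorterAV}.

Less is known when the model is uncertain.
Olfat et al.\ \cite{Olfat} allow an unknown, slowly varying measurement covariance, with known dynamics and generalized replay attacks.
Liu et al.\ \cite{Liu} learn an unknown time-invariant system in order to detect replay.
To our knowledge, no earlier guarantee covers unknown and freely varying dynamics together with arbitrary causal attacks.

Several ideas used here come from elsewhere.
The martingale argument that turns a prediction error into a bound on the attack follows \cite{SK}.
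Scoring a report by its prediction of a hidden signal is the principle of peer prediction \cite{MRZ}, and finitely many samples can replace an unknown prior in some finite-alphabet mechanisms \cite{Fu,Kong}.
Identifiability of finite mixtures from grouped samples is studied in \cite{VS}.
Our general bound uses the fact that a rank-structured matrix can be recovered from a few random matrix-vector products, as shown by Levitt and Martinsson \cite{LM}.
We prove the version that we need.

\subsection{Contributions}
This paper makes four contributions, all for the Gaussian systems of Section \ref{sec:model}.
First, it gives parameter-free asymptotic tests that detect every admissible attack of nonzero power from $4p+2q+2r+1$ secret rehearsals.
Second, it shows that the same tests need only one rehearsal when the closed loop is autoregressive.
Third, it gives a least-squares test for a finite route that nearly matches any detector with an exact model.
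Fourth, it shows that disclosing the logs of $M$ rehearsals can leave an undetectable power of at least $1/(8(M+1))$.

Sections \ref{sec:notation} and \ref{sec:model} give the notation and the model.
Sections \ref{sec:asymp} and \ref{sec:stat} present the asymptotic and statistical tests, each after its earlier counterpart.
Section \ref{sec:limits} gives the lower bounds.
The proofs are in the appendix.

\section{Notation}\label{sec:notation}
Euclidean and spectral norms are written $\|\cdot\|$, the semidefinite order is $\preceq$, and $\ii$ is the imaginary unit.
A list of vectors in parentheses is stacked into one column.
The Gaussian law with mean $0$ and covariance $\Sigma$ is $\mathcal N(0,\Sigma)$.
For a window length $\ell$ that is clear from context, $\av{a_n}=\frac1N\sum_{n=\ell}^{N-1}a_n$.
The constants $c>0$ and $\lambda\in(0,1)$ may change from line to line.
Unless stated otherwise, they depend only on $p,q,r$ and on the constants $\eta,\rho,\kappa$ below, and in particular not on $\ell$ or $N$.

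\section{LTV System and Attack Model}\label{sec:model}
Let $x_n\in\R^p$ collect the states of the plant and its linear controller, with $x_0=0$ and
\begin{align}
x_{n+1}&=F_nx_n+L_ny_n+B_ne_n+w_n,\label{eq:state}\\
y_n&=C_nx_n+z_n+v_n.\label{eq:out}
\end{align}
Here $y_n\in\R^r$ is the reported measurement and $v_n$ is the attack.
The watermarks $e_n\sim\mathcal N(0,I_q)$ and the noises $w_n\sim\mathcal N(0,\Sigma_{w,n})$ and $z_n\sim\mathcal N(0,\Sigma_{z,n})$ are all independent.
Any other watermark covariance can be absorbed into $B_n$.
The plant and observer of \cite{PorterAV} have this form, with $p$ twice the plant dimension.

The detector sees the \emph{record} $\psi_n=(y_n,e_n)$.
A bar, as in $\bar y_n$ or $\bar\psi_n$, marks the value obtained with the same noises and watermarks and no attack.
Put $A_n=F_n+L_nC_n$.

\begin{asmp}\label{as:bound}
There are $\eta\ge1$ and $\rho\in(0,1)$ such that, for all $n\ge m\ge0$, the matrices $F_n,L_n,B_n,C_n,\Sigma_{w,n},\Sigma_{z,n}$ have norm at most $\eta$, and
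\[
\|A_{n-1}\cdots A_m\|\le\eta\rho^{n-m},\qquad \Cov(\bar\psi_0,\dots,\bar\psi_n)\succeq\eta^{-1}I.
\]
\end{asmp}
\noindent
The last condition holds in the model of \cite{PorterAV} if the noise covariances are uniformly positive definite and the controller itself is uniformly exponentially stable.
Indeed, any finite record is then produced by noise of comparable norm, chosen to hold the plant state at zero.
Nothing is assumed about how quickly the parameters vary.

Define the innovation $\nu_n=\bar y_n-\E[\bar y_n\mid\bar y_0,\dots,\bar y_{n-1}]$ and its covariance $\Lambda_n$.

\begin{asmp}\label{as:vis}
There is an integer $\kappa\ge1$ such that $\Gamma_n=\E[\nu_n(e_{n-\kappa},\dots,e_{n-1})^\T]$ satisfies $\Gamma_n\Gamma_n^\T\succeq\eta^{-1}I_r$ for all $n\ge\kappa$.
\end{asmp}
\noindent
The watermark may thus take several steps to appear, and $q<r$ is allowed.
For example, $\bar y_n=(e_{n-1},e_{n-2})+z_n$ with scalar $e_n$ and $\Sigma_{z,n}=I_2$ satisfies the assumption.
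Proposition \ref{prop:known} shows that a condition of this kind is needed even when the model is known.

A \emph{rehearsal} is a run of \eqref{eq:state}-\eqref{eq:out} over the whole route, with the same parameter sequence, independent noises and watermarks, and no attack.
The detector holds the records $\psi_n^{(1)},\dots,\psi_n^{(M)}$ of $M$ rehearsals.
The run being tested is the \emph{live run}.

\begin{df}\label{df:attack}
An attack is \underline{admissible} if each $v_n$ is a measurable function of the true measurements $C_mx_m+z_m$, $m\le n$, and of a random element $\omega$ independent of the noises and watermarks of all runs.
These functions may depend on the whole parameter sequence and on the detection rule.
With $d_n=y_n-\bar y_n$, the \underline{attack power} is
\[
\textstyle\limsup_{N\to\infty}\frac1N\sum_{n<N}\|d_n\|^2 .
\]
\end{df}
\noindent
The rehearsal logs are therefore secret, although $\omega$ may include recordings of other runs.

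The deviation $\Delta_n=x_n-\bar x_n$ satisfies
\begin{equation}\label{eq:dev}
\Delta_{n+1}=F_n\Delta_n+L_nd_n,\qquad v_n=d_n-C_n\Delta_n,
\end{equation}
and the true measurement is $\bar y_n+C_n\Delta_n$.
By induction, the admissible attacks are exactly those for which $d_n$ is a measurable function of $(\omega,\bar y_0,\dots,\bar y_n)$.
If the products of the $F_n$ decay exponentially and uniformly, \eqref{eq:dev} shows that zero attack power forces $v_n$ and $\Delta_n$ to have zero power as well.
Without such open-loop stability a small $d_n$ can accumulate in the state, and our guarantees concern $d_n$ only.

\begin{df}\label{df:ar}
The closed loop is \underline{autoregressive} if, for some finite $k$ and uniformly bounded matrices $P_{n,j},Q_{n,j}$,
\begin{equation}\label{eq:ar}
\textstyle\bar y_n=\sum_{j=1}^k\left(P_{n,j}\bar y_{n-j}+Q_{n,j}e_{n-j}\right)+\zeta_n,
\end{equation}
where $\zeta_n$ is independent of $\bar\psi_0,\dots,\bar\psi_{n-1}$ and terms with negative time are zero.
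\end{df}
\noindent
This includes state feedback with an exactly measured state.

\section{Asymptotic Tests}\label{sec:asymp}
This section recalls the existing tests and then replaces their model by rehearsals.

\subsection{Previous Asymptotic Tests}
The tests of \cite{PorterLTV,PorterAV} normalize the observer residual by its exact covariance.
They require its sample covariance to tend to the identity and its sample correlation with a delayed watermark to tend to zero.
Their guarantee is stated for attacks that scale the true measurement by a constant and add the output of an independent simulated system.

\subsection{Proposed Asymptotic Tests}
Two independent centered Gaussian records with a common covariance keep their joint law when they are rotated into each other.
This classical property does not involve the value of the covariance, so it can be tested without a model.

For $n\ge\ell$, let $\Psi_n=(\psi_{n-\ell+1},\dots,\psi_n)$, and define $\bar\Psi_n$ and $\Psi_n^{(j)}$ likewise.
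For $t=(t_0,\dots,t_M)$ with $t_j\in\R^{\ell(q+r)}$, put
\begin{align*}
\varphi_N(t)&=\av{\exp\left(\ii\, t_0^\T\Psi_n+\ii\textstyle\sum_{j=1}^Mt_j^\T\Psi_n^{(j)}\right)},\\
\mathcal Rt&=\left(\tfrac35t_0+\tfrac45t_1,\ -\tfrac45t_0+\tfrac35t_1,\ t_2,\dots,t_M\right).
\end{align*}
The proposed tests are
\begin{align}
&\textstyle\lim_{N\to\infty}\left(\varphi_N(t)-\varphi_N(\mathcal Rt)\right)=0\quad\text{for every $\ell$ and every rational $t$},\tag{C1}\label{C1}\\
&\textstyle\lim_{N\to\infty}\frac1N\sum_{n<N}\left(\|y_n\|^2-\|y_n^{(1)}\|^2\right)=0.\tag{C2}\label{C2}
\end{align}
They use neither the plant, the controller, nor the constants $\eta,\rho,\kappa,k$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bound} and \ref{as:vis} hold and let $M\ge1$.
With no attack, \eqref{C1} and \eqref{C2} hold almost surely.
Suppose further that
\begin{enumerate}
\item[(a)] $M\ge4p+2q+2r+1$, or
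\item[(b)] the closed loop is autoregressive.
\end{enumerate}
Then, for every admissible attack, the attack power is zero almost surely on the event that \eqref{C1} and \eqref{C2} hold.
\end{theorem}

The proof compares two predictions of the watermark.
An attacker cannot predict it better than the true measurements do, so a false report increases the prediction error.
The difficulty is that the detector knows neither the best predictor nor its error.

To describe these quantities, define a \emph{split} of a window $\Psi$ as a pair $(E,Y)$ of disjoint subvectors, where $E$ contains only watermark entries and $Y$ contains at least all measurement entries.
For a window covariance $\Sigma$, set
\begin{equation}\label{eq:split}
S=\Sigma_{YY},\qquad K=\Sigma_{EY}S^{-1},\qquad\Omega=\Sigma_{EE}-KSK^\T,\qquad X=\|E-KY\|^2-\tr\Omega .
\end{equation}
Thus $X$ is the excess prediction error.
A subscript $n$ denotes evaluation at the live window $\Psi_n$ and at $\Sigma_n=\Cov(\bar\Psi_n)$.
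For $\ell>\kappa$, the \emph{standard split} is
\[
E_n=(e_{n-\kappa},\dots,e_{n-1}),\qquad Y_n=(y_{n-\ell+1},\dots,y_n).
\]

The matrices $\Sigma_n$ lie in a compact set $\mathcal K_\ell$.
It consists of the symmetric matrices with $\eta^{-1}I\preceq\Sigma\preceq cI$ whose off-diagonal block between the first $j$ time steps and the remaining ones has rank at most $p$, for every $j$.
The rank bound holds because the past affects the future only through the state.
The next theorem is applied to limits of the empirical law of $(\Sigma_n,\Psi_n)$.

\begin{theorem}\label{thm:rigid}
Let $(\Sigma,\Psi)$ be a random element of $\mathcal K_\ell\times\R^{\ell(q+r)}$, let $M\ge1$, and suppose that
\begin{equation}\label{eq:Phi}
\Phi(t)=\E\exp\left(\ii\,t_0^\T\Psi-\tfrac12\textstyle\sum_{j=1}^Mt_j^\T\Sigma t_j\right)
\end{equation}
is invariant under $(t_0,t_1)\mapsto(t_0\cos\theta+t_1\sin\theta,\,-t_0\sin\theta+t_1\cos\theta)$ for all $\theta$.
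\begin{enumerate}
\item[(a)] If $M\ge4p+2q+2r+1$, the conditional law of $\Psi$ given $\Sigma$ is $\mathcal N(0,\Sigma)$.
\item[(b)] For every split that uses all entries of $\Psi$, and every continuous $\chi:[0,\infty)\to\R$ with compact support,
\begin{equation}\label{eq:weight}
\E\left[\chi(\|Y\|)\,WX\right]=0,\qquad\text{where } W=(\det S)^{-1/2}\exp\left(\tfrac12Y^\T S^{-1}Y\right).
\end{equation}
\end{enumerate}
\end{theorem}
\noindent
Up to a constant, $W$ is the Gaussian density evaluated at the imaginary point $\ii Y$.
Part (b) says that one rehearsal controls a positively weighted average of the excess error, which is enough for an autoregressive system.
Both theorems are proved in the appendix.

\section{Statistical Tests}\label{sec:stat}
Theorem \ref{thm:main} gives no rate.
This section treats a route of $N$ steps.

\subsection{Previous Statistical Test}
The test of \cite{PorterAV} thresholds a Wishart likelihood computed from a sliding window.
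Its covariance and auto-correlation factors are estimated by ensemble averages, which are justified as the number of rehearsals tends to infinity.

\subsection{Proposed Statistical Test}
Use the standard split and $M=2r\ell+5$ rehearsals.
Keep rehearsal $M$ as a reference and divide the others into two groups $G_1,G_2$ of size $r\ell+2$.
At each time, fit a least-squares predictor of the watermark within each group:
\[
\hat K_{n,a}=\Big(\sum_{j\in G_a}E_n^{(j)}Y_n^{(j)\T}\Big)\Big(\sum_{j\in G_a}Y_n^{(j)}Y_n^{(j)\T}\Big)^{-1},\qquad a=1,2.
\]
These estimates are inaccurate, but they are unbiased and independent.
Define
\begin{align*}
s_n(E,Y)&=(E-\hat K_{n,1}Y)^\T(E-\hat K_{n,2}Y),\\
\mathcal T&=\textstyle\sum_{n=\ell}^{N-1}\left(s_n(E_n,Y_n)-s_n(E_n^{(M)},Y_n^{(M)})\right).
\end{align*}

\begin{theorem}\label{thm:finite}
Let Assumptions \ref{as:bound} and \ref{as:vis} hold.
There are constants $c_1,\dots,c_4$, depending only on $p,q,r,\eta,\rho,\kappa$, with the following property.
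For $N\ge3$ and $\alpha\in(0,1)$, put $\ell=\lceil c_1\log N\rceil$ and $\tau=\alpha^{-1}\ell^{3/2}\sqrt N$.
Raise an alarm after $N$ steps if
\[
\textstyle\sum_{n<N}\|y_n\|^4>c_2N/\alpha\qquad\text{or}\qquad\mathcal T>c_3\tau .
\]
The false alarm probability is at most $\alpha$, and every admissible attack satisfies
\[
\mathbb P\left(\text{no alarm and }\textstyle\sum_{n<N}\|d_n\|^2>c_4\tau\right)\le\alpha .
\]
\end{theorem}

\section{Limits of Detection}\label{sec:limits}
In this section a detector is any measurable, possibly randomized, decision based on the complete live and rehearsal records.
Consider the scalar systems
\begin{equation}\label{eq:scalar}
x_{n+1}=e_n,\qquad \bar y_n=\gamma_nx_n+z_n,\qquad z_n\sim\mathcal N(0,\gamma_n^2),\qquad\gamma_n\in[1,2].
\end{equation}
They are autoregressive and satisfy both assumptions with common constants.
One secret rehearsal therefore protects all of them.

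\begin{theorem}\label{thm:leak}
Let $M\ge0$, and let a detector have false alarm probability at most $\alpha$ on every system \eqref{eq:scalar}.
If the attacker may read the $M$ rehearsal records, then on some such system there is a causal attack that has power at least $1/(8(M+1))$ almost surely and is detected with probability at most $\alpha$.
\end{theorem}
\noindent
For $M=0$ this attack is admissible, so the single rehearsal in Theorem \ref{thm:main}(b) is optimal.
The remaining limits also apply to detectors that know the model.

\begin{prop}\label{prop:known}
Let Assumption \ref{as:bound} hold.
\begin{enumerate}
\item[(a)] Suppose that, for a set of times $n$ of positive upper density, some nonzero linear functional of $\nu_n$ is uncorrelated with all watermarks. Then an admissible attack of positive power leaves the law of the record unchanged.
\item[(b)] Given $N$ and $\alpha\in(0,1)$, let the $d_n$ be independent $\mathcal N(0,\sigma^2I_r)$ vectors with $\sigma^2=\alpha/(\eta\sqrt{rN})$. This attack changes the law of the first $N$ records by at most $\alpha$ in total variation.
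\end{enumerate}
\end{prop}
\noindent
Part (b) is the usual square-root argument from covert communication \cite{BGT}.
The energy of that attack concentrates at $\alpha\sqrt{rN}/\eta$, so the dependence on $N$ in Theorem \ref{thm:finite} is optimal up to the factor $\log^{3/2}N$.

\section{Conclusion}
For stable, nondegenerate Gaussian LTV closed loops with a visible watermark, finitely many secret rehearsals expose every admissible attack of nonzero power, although they do not determine the model.
One rehearsal is optimal for autoregressive systems, and logarithmically many give a nearly optimal finite-horizon bound in general.
The rehearsal logs must be protected in the same way as the watermark.
We do not know whether $4p+2q+2r+1$ can be replaced by an absolute constant, and the results do not cover parameters that differ from one run to the next.

\appendix

\subsection{Dependence Along the Route}
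Assumption \ref{as:bound} bounds $\Cov(\bar x_n)$ and gives
\begin{equation}\label{eq:decay}
\|\E[\bar\psi_n\bar\psi_m^\T]\|\le c\rho^{|n-m|}.
\end{equation}
Hence the covariance of any finite set of entries of the attack-free record lies between $\eta^{-1}I$ and $cI$.
The same holds for conditional covariances given other entries, such as $\Lambda_n$.
Also $\|K_n\|\le c$ and $\Omega_n\preceq I$, because $K_nS_nK_n^\T+\Omega_n=I$.

\begin{lemma}\label{lem:var}
Let $f_n$ be a square-integrable function of the time-$n$ windows of any number of independent attack-free runs.
For every finite set $J$ of times,
\[
\textstyle\Var\left(\sum_{n\in J}f_n\right)\le c\,\ell\sum_{n\in J}\Var f_n .
\]
If the variances are bounded, then $\av{f_n-\E f_n}\to0$ almost surely.
\end{lemma}
\begin{proof}
For two jointly Gaussian vectors, the largest correlation between square-integrable functions equals the largest correlation between linear functions \cite{KR}.
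By \eqref{eq:decay} and the lower bound on the covariance, this is at most $c\rho^{|n-m|-\ell}$ for windows with $|n-m|\ge\ell$.
Independent runs only make the covariances block diagonal, so the same bound holds for any number of runs.
Each row of the correlation matrix of the $f_n$ therefore has absolute sum at most $c\ell$, which gives the inequality.
For the limit, apply Chebyshev's inequality and the Borel--Cantelli lemma at $N=m^2$, and to the $2m$ partial sums between consecutive squares.
\end{proof}

\subsection{Prediction of the Watermark}
Fix $\ell$ and a split, and write $D_n=Y_n-\bar Y_n$.
Define
\[
\mathcal F_n=\sigma(\omega,\bar\psi_0,\dots,\bar\psi_{n-\ell},\bar Y_n),\qquad
\varepsilon_n=E_n-\E[E_n\mid\mathcal F_n],\qquad g_n=\E[E_n\mid\mathcal F_n]-K_n\bar Y_n .
\]
The vectors $Y_n$, $D_n$, and $g_n$ are $\mathcal F_n$-measurable.
The Gaussian vector $\varepsilon_n$ is independent of $\mathcal F_n$ and is measurable for $\mathcal F_{n+\ell}\supseteq\mathcal F_n$.
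Since $E_n-K_nY_n=\varepsilon_n+g_n-K_nD_n$ and $\tr\Omega_n=\E\|\varepsilon_n\|^2+\E\|g_n\|^2$,
\begin{align}
X_n&=\|g_n-K_nD_n\|^2-\E\|g_n\|^2+\mu_n,\label{eq:excess}\\
\mu_n&=2\varepsilon_n^\T(g_n-K_nD_n)+\|\varepsilon_n\|^2-\E\|\varepsilon_n\|^2 .\nonumber
\end{align}
In every split used below $E_n$ has at most $q\kappa$ entries.
Given $\mathcal F_n$, the variable $\mu_n$ then has mean zero and variance at most
\begin{equation}\label{eq:condvar}
c\left(1+\|g_n\|^2+\|D_n\|^2\right).
\end{equation}

\begin{lemma}\label{lem:mart}
Let $a_n$ be uniformly bounded and $\mathcal F_n$-measurable.
Then $\av{a_n\mu_n}\to0$ almost surely on the event that $\av{\|g_n\|^2+\|D_n\|^2}$ is bounded.
\end{lemma}
\begin{proof}
Along each residue class of $n$ modulo $\ell$, the partial sums of $a_n\mu_n/n$ form a locally square-integrable martingale.
On the stated event, \eqref{eq:condvar} and summation by parts show that its conditional variances are summable.
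It therefore converges, and Kronecker's lemma gives the claim.
\end{proof}

\begin{lemma}\label{lem:coer}
There is $\ell_0>\kappa$, depending only on $p,q,r,\eta,\rho,\kappa$, such that for $\ell\ge\ell_0$ the standard split satisfies
\begin{align}
\textstyle\sum_{n=\ell}^{N-1}\|g_n\|^2&\le\textstyle c\lambda^\ell\sum_{n<N}\|\bar\psi_n\|^2,\label{eq:gain}\\
\textstyle\sum_{n<N}\|d_n\|^2&\le\textstyle c\sum_{n=\ell}^{N-1}\|K_nD_n\|^2+c\sum_{n\le\ell,\,n<N}\|d_n\|^2 .\label{eq:coer}
\end{align}
\end{lemma}
\begin{proof}
We first use the standard Combes--Thomas argument.
Take the covariance of any finite set of entries, and conjugate it by the diagonal matrix with weight $\exp(\gamma m)$ at time $m$.
By \eqref{eq:decay}, this changes it by at most $c\sum_{j\in\mathbb Z}\rho^{|j|}|\exp(\gamma j)-1|\le1/(2\eta)$ for a small fixed $|\gamma|$.
The conjugated inverse thus has norm at most $2\eta$.
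Using both signs of $\gamma$, the $(m,m')$ block of the original inverse is at most $c\lambda^{|m-m'|}$ in norm.

Regress $E_n$ on $\bar Y_n$ together with any vector $O$ of entries from times at most $n-\ell$.
By this decay and \eqref{eq:decay}, the coefficient at lag $j$ has norm at most $c\lambda^j$.
Write the coefficients as $[K^Y\ K^O]$, so that $\|K^O\|\le c\lambda^\ell$.
The tower property gives $K_n=K^Y+K^O\,\E[O\bar Y_n^\T]S_n^{-1}$.
Extending $K_n$ by zeros, the two regressions therefore differ at lag $j$ by at most
\begin{equation}\label{eq:trunc}
c\lambda^{\max(\ell,j)}\le c\lambda^{\ell/2}\lambda^{j/2}.
\end{equation}
When $O$ contains all earlier entries, Young's convolution inequality gives \eqref{eq:gain}.

Next let $O$ contain just the earlier measurements.
Let $b_n$ be the value of this regression at the sequence $d$ in place of $\bar y$, and let $u_n$ be the value at $d$ of the linear map that defines $\nu_n$.
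By \eqref{eq:trunc},
\begin{equation}\label{eq:b}
\textstyle\sum_{n=\ell}^{N-1}\|b_n-K_nD_n\|^2\le c\lambda^\ell\sum_{n<N}\|d_n\|^2 .
\end{equation}
The Gaussian update formula
\[
\E[E_n\mid\bar y_0,\dots,\bar y_n]-\E[E_n\mid\bar y_0,\dots,\bar y_{n-1}]=\Gamma_n^\T\Lambda_n^{-1}\nu_n
\]
is an identity between linear maps, because the measurements are nondegenerate.
In the second term, the block for $e_{n-1}$ is zero and the other blocks belong to the regression at time $n-1$.
Evaluating at $d$ and using Assumption \ref{as:vis} gives $\|u_n\|\le c(\|b_n\|+\|b_{n-1}\|)$ for $n>\ell$.

The innovation factorization of the measurement covariance gives, for every $m$,
\begin{equation}\label{eq:chol}
\textstyle\sum_{n\le m}u_n^\T\Lambda_n^{-1}u_n=(d_0,\dots,d_m)^\T\Cov(\bar y_0,\dots,\bar y_m)^{-1}(d_0,\dots,d_m).
\end{equation}
The right side is within constant factors of $\sum_{n\le m}\|d_n\|^2$.
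The bound \eqref{eq:coer} is trivial for $N\le\ell$.
Otherwise, use \eqref{eq:chol} with $m=N-1$ and with $m=\ell$ to obtain \eqref{eq:coer} with $b_n$ in place of $K_nD_n$.
Then apply \eqref{eq:b} and absorb its right side, which is possible for $\ell\ge\ell_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}
\begin{proof}[Proof of (a)]
Put $h=2p+q+r$.
We show that $h$ fixed vectors determine $\Sigma$ almost surely through their images, and that two rehearsals allow us to condition on the image of one vector.

Let $H_j$ be the space of vectors supported on the first $j$ time steps of the window.
For $\Sigma\in\mathcal K_\ell$, define $U_0=\{0\}$ and
\[
U_j(\Sigma)=\{u\in H_j:\Sigma u\in H_j\},\qquad V_j(\Sigma)=(H_j+\Sigma H_j)\cap U_{j-1}(\Sigma)^\perp .
\]
The rank condition gives $\dim(H_j+\Sigma H_j)\le j(q+r)+p$ and $\dim U_{j-1}\ge(j-1)(q+r)-p$.
Since $U_{j-1}\subseteq H_j$, it follows that $\dim V_j\le h$.
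Call $T\in\R^{\ell(q+r)\times h}$ \emph{good} for $\Sigma$ if $T^\T$ is injective on every $V_j(\Sigma)$.
For each $\Sigma$, almost every $T$ is good.
Goodness is a semialgebraic condition on $(\Sigma,T)$, so Fubini's theorem gives one deterministic $T$ that is almost surely good for the random $\Sigma$.

Suppose that $T$ is good for both $\Sigma$ and $\Sigma'$, and that $\Sigma T=\Sigma'T$.
We claim that $U_j(\Sigma)=U_j(\Sigma')$ and that the two matrices agree on this space.
Assume this for $j-1$, take $u\in U_j(\Sigma')$, and put $v=(\Sigma'-\Sigma)u\in H_j+\Sigma H_j$.
By symmetry of the matrices and the induction hypothesis, $v\perp U_{j-1}$, so $v\in V_j(\Sigma)$.
Also $T^\T v=(\Sigma'T-\Sigma T)^\T u=0$, and hence $v=0$.
Exchanging the matrices completes the induction.
Since $U_\ell$ is the whole space, $\Sigma=\Sigma'$.
Thus $\Sigma\mapsto\Sigma T$ is injective on a semialgebraic set of full probability, and $\Sigma$ is almost surely a Borel function of $\Sigma T$.

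Fix a real vector $t$ and put $\xi=\exp(\ii\,t^\T\Psi)-\exp(-t^\T\Sigma t/2)$.
A quarter turn of $(t_0,t_1)=(t,0)$ gives
\begin{equation}\label{eq:quarter}
\E\left[\xi\exp\left(-\tfrac12\textstyle\sum_{j=2}^Mt_j^\T\Sigma t_j\right)\right]=0 .
\end{equation}
The left side is entire in $t_2,\dots,t_M$, so it vanishes for complex vectors too.
Let $T_j$ be the $j$th column of $T$ and let $a_j$ be any real vector.
As $M\ge2h+1$, we may choose
\[
t_{2j}=T_j-\tfrac{\ii}{2}a_j,\qquad t_{2j+1}=\ii\left(T_j+\tfrac{\ii}{2}a_j\right),\qquad 1\le j\le h,
\]
and set any remaining vectors to zero.
Then \eqref{eq:quarter} reads $\E[\xi\exp(\ii\sum_ja_j^\T\Sigma T_j)]=0$.
Uniqueness of Fourier transforms gives $\E[\xi\mid\Sigma T]=0$, and therefore $\E[\xi\mid\Sigma]=0$.
Letting $t$ range over rational vectors proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Set $t_j=0$ for $j\ge2$.
A quarter turn shows that the marginal law of $\Psi$ is the mixture of the laws $\mathcal N(0,\Sigma)$.
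In particular, its density is bounded by a multiple of a Gaussian density.
This justifies the differentiations and cutoffs below.
Constants in this proof may depend on $\ell$.

Differentiating the invariance at $\theta=0$, with $t_1=s$, gives the Stein-type identity
\begin{equation}\label{eq:stein}
\E\left[\exp(-s^\T\Sigma s/2)\left(s^\T\Psi\,f(\Psi)-(\Sigma s)^\T\nabla f(\Psi)\right)\right]=0
\end{equation}
for $f(\Psi)=\exp(\ii\,t_0^\T\Psi)$.
Fourier inversion extends it to smooth $f$ with compact support.
A cutoff then extends it to smooth $f$ for which $f$ and $\nabla f$ grow at most exponentially.

Let $m=\dim Y$, write $s=(\beta,a)$ according to the split $(E,Y)$, and take $f(\Psi)=\exp(s^\T\Psi)\phi(Y)$ with $\phi\in C_c^\infty(\R^m)$.
Put $G=\exp(s^\T\Psi-s^\T\Sigma s/2)$, so that $\nabla_sG=(\Psi-\Sigma s)G$.
Then \eqref{eq:stein} becomes
\[
\E\left[\phi(Y)\,s^\T\nabla_sG+\nabla\phi(Y)^\T\nabla_aG-Y^\T\nabla\phi(Y)\,G\right]=0 .
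\]
Integrate over $a\in\R^m$, which is allowed because $Y$ is bounded on the support of $\phi$ and $\Sigma\succeq\eta^{-1}I$.
With $J(\beta)=\int G\,da$, we have $\int\nabla_aG\,da=0$ and $\int a^\T\nabla_aG\,da=-mJ$.
Hence
\begin{equation}\label{eq:J}
\E\left[\phi(Y)\,\beta^\T\nabla_\beta J-\left(m\phi(Y)+Y^\T\nabla\phi(Y)\right)J\right]=0 .
\end{equation}
Completing the square in $s^\T\Sigma s=\beta^\T\Omega\beta+(a+K^\T\beta)^\T S(a+K^\T\beta)$ gives
\[
J(\beta)=(2\pi)^{m/2}\,W\exp\left(\beta^\T(E-KY)-\tfrac12\beta^\T\Omega\beta\right).
\]
At $\beta=0$, the Laplacian of $J$ is $(2\pi)^{m/2}WX$, and the Laplacian of $\beta^\T\nabla_\beta J$ is twice this.
Therefore \eqref{eq:J} yields
\begin{equation}\label{eq:radial}
\E\left[WX\left((m-2)\phi(Y)+Y^\T\nabla\phi(Y)\right)\right]=0 .
\end{equation}

Define a locally finite signed measure on $(0,\infty)$ by $\varsigma(B)=\E[WX\mathbf 1\{\|Y\|\in B\}]$.
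In \eqref{eq:radial}, choose $\phi(Y)=\|Y\|^{2-m}\vartheta(\|Y\|)$ with $\vartheta\in C_c^\infty(0,\infty)$.
The result is $\int u^{3-m}\vartheta'(u)\,\varsigma(du)=0$ for every such $\vartheta$.
Hence $\varsigma(du)=c_0u^{m-3}du$ for some real $c_0$.
The mass of $|\varsigma|$ on $(\epsilon/2,\epsilon]$ is then a fixed positive multiple of $|c_0|\epsilon^{m-2}$.
For $\epsilon\le1$, the bound on the density of $\Psi$ shows that this mass is at most
\[
c\,\E\left[(1+\|E\|^2)\mathbf 1\{\|Y\|\le\epsilon\}\right]\le c\,\epsilon^m .
\]
Thus $c_0=0$.
Since $Y\ne0$ almost surely, \eqref{eq:weight} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
With no attack, each summand in \eqref{C1} and \eqref{C2} has mean zero and bounded variance.
There are countably many tests, so Lemma \ref{lem:var} gives the first claim.

Now fix an admissible attack.
The rehearsals are independent of the live run.
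Conditioning on that run and applying Lemma \ref{lem:var} shows that, almost surely, for all $\ell$ and all rational $t$,
\begin{equation}\label{eq:decouple}
\varphi_N(t)-\av{\exp\left(\ii\,t_0^\T\Psi_n-\tfrac12\textstyle\sum_{j=1}^Mt_j^\T\Sigma_nt_j\right)}\to0 .
\end{equation}
The same lemma gives the laws of large numbers for $\|y_n^{(1)}\|^2$, $\|e_n\|^2$, $\|\bar\psi_n\|^2$, and $\|\bar\psi_n\|^4$.
Discard the exceptional null sets, and those of the countably many uses of Lemma \ref{lem:mart} below.
Fix a remaining outcome on which both tests hold.

\emph{Limit laws.}
By \eqref{C2}, $\sum_{n<N}(\|\psi_n\|^2-\E\|\bar\psi_n\|^2)=o(N)$.
Hence $\sum_{n<N}\|d_n\|^2=O(N)$, and for each fixed $\ell$,
\begin{equation}\label{eq:second}
\av{\|\Psi_n\|^2-\tr\Sigma_n}\to0 .
\end{equation}
The empirical laws of $(\Sigma_n,\Psi_n)$ are therefore tight.
Let $(\Sigma,\Psi)$ have any subsequential limit law.
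By \eqref{C1}, \eqref{eq:decouple}, and continuity, its function $\Phi$ in \eqref{eq:Phi} is invariant under $\mathcal R$.
The number $(3+4\ii)/5$ is not a root of unity, so $\Phi$ is invariant under all rotations and Theorem \ref{thm:rigid} applies.

The marginal law of $\Psi$ is the mixture of the $\mathcal N(0,\Sigma)$, so $\E\|\Psi\|^2=\E\tr\Sigma$.
With \eqref{eq:second}, this shows that second moments converge along the subsequence.
Averages of continuous functions of $(\Sigma_n,\Psi_n)$ with at most quadratic growth thus converge to their expectations.
All limit laws have uniformly Gaussian tails, so also
\begin{equation}\label{eq:ui}
\textstyle\lim_{R\to\infty}\limsup_{N\to\infty}\av{\|\Psi_n\|^2\mathbf 1\{\|\Psi_n\|>R\}}=0 .
\end{equation}

\emph{Case (a).}
Take the standard split with $\ell\ge\ell_0$.
Theorem \ref{thm:rigid}(a) gives $\E X=0$ under every limit law, so $\av{X_n}\to0$.
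By \eqref{eq:gain}, the upper limits of $\av{\|g_n\|^2}$ and $\av{\E\|g_n\|^2}$ are at most $c\lambda^\ell$.
Equation \eqref{eq:excess} and Lemma \ref{lem:mart} then give $\limsup_N\av{\|K_nD_n\|^2}\le c\lambda^\ell$.
By \eqref{eq:coer}, the attack power is at most $c\lambda^\ell$.
The number of rehearsals does not depend on $\ell$, so we may let $\ell\to\infty$.

\emph{Case (b).}
Constants may now depend on $k$ and the bounds in Definition \ref{df:ar}.
Take $\ell=2k$ and $1\le j\le k$.
Use the split in which $E_n=e_{n-j}$ and $Y_n$ contains every other entry of the window.
By \eqref{eq:ar}, the density of $(\bar\psi_0,\dots,\bar\psi_n)$ is the product of the densities of the $e_m$ and the $\zeta_m$.
The factors involving $e_{n-j}$ contain only entries of the window, so $g_n=0$.

For an integer $R$, let $\chi\ge0$ be continuous, compactly supported, and equal to one on $[0,R]$.
The weights $a_n=\chi(\|Y_n\|)W_n$ are nonnegative, bounded, and $\mathcal F_n$-measurable.
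They are bounded away from zero when $\|Y_n\|\le R$.
Theorem \ref{thm:rigid}(b) gives $\av{a_nX_n}\to0$.
By \eqref{eq:excess} and Lemma \ref{lem:mart},
\[
\av{\|K_nD_n\|^2\mathbf 1\{\|Y_n\|\le R\}}\to0 .
\]
For the other times,
\[
\av{\|D_n\|^2\mathbf 1\{\|Y_n\|>R\}}\le2\av{\|Y_n\|^2\mathbf 1\{\|Y_n\|>R\}}+2\av{\|\bar Y_n\|^4}^{1/2}\av{\mathbf 1\{\|Y_n\|>R\}}^{1/2}.
\]
Letting $N\to\infty$ and then $R\to\infty$, \eqref{eq:ui} gives $\av{\|K_nD_n\|^2}\to0$ for each $j$.

Put $\delta_n=d_n-\sum_iP_{n,i}d_{n-i}$ and $Z_n=\Cov(\zeta_n)$, so that $\eta^{-1}I\preceq Z_n\preceq cI$.
Completing the square in the same product density shows that $K_nD_n=\Pi_{n,j}^{-1}o_{n,j}$, where
\[
o_{n,j}=\sum_{i=1}^{j}Q_{n-j+i,i}^\T Z_{n-j+i}^{-1}\delta_{n-j+i},\qquad
\Pi_{n,j}=I+\sum_{i=1}^{j}Q_{n-j+i,i}^\T Z_{n-j+i}^{-1}Q_{n-j+i,i}.
\]
The matrices $\Pi_{n,j}$ are bounded, so $o_{n,j}$ has zero power.
With $o_{n,0}=0$, the same holds for $o_{n,j}-o_{n-1,j-1}=Q_{n,j}^\T Z_n^{-1}\delta_n$.

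By \eqref{eq:ar}, $\nu_n=\zeta_n+\sum_jQ_{n,j}(e_{n-j}-\E[e_{n-j}\mid\bar y_0,\dots,\bar y_{n-1}])$.
The noise $\zeta_n$ is independent of the watermarks, and subtracting a conditional mean cannot increase variance.
Bessel's inequality and Assumption \ref{as:vis} therefore give, for $n\ge\kappa$ and every $u\in\R^r$,
\[
\textstyle\eta^{-1}\|u\|^2\le\|\Gamma_n^\T u\|^2\le\sum_j\|Q_{n,j}^\T u\|^2 .
\]
Taking $u=Z_n^{-1}\delta_n$ shows that $\delta_n$ has zero power.

Finally, write \eqref{eq:ar} on the first $N$ steps as $\bar y=(I-P)^{-1}(Qe+\zeta)$.
Then $cI\succeq\Cov(\bar y)\succeq\eta^{-1}(I-P)^{-1}(I-P)^{-\T}$, so $\|(I-P)^{-1}\|\le c$ uniformly in $N$.
Since $d=(I-P)^{-1}\delta$, the attack power is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
\begin{proof}
Choose $c_1$ so that $\ell\ge\ell_0$ and $\lambda^\ell\le1/N$ in \eqref{eq:gain}.
Let $\mathcal A$ be the event that the sums over $n<N$ of $\|y_n\|^4$, $\|\bar\psi_n\|^4$, and $\|\psi_n^{(M)}\|^4$ are each at most $c_2N/\alpha$.
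By Markov's inequality, $c_2$ can be chosen so that each of the last two bounds fails with probability at most $\alpha/5$.
The first bound holds when there is no alarm, and it follows from the second when there is no attack.
On $\mathcal A$,
\begin{equation}\label{eq:crude}
\textstyle\sum_{n<N}\|d_n\|^4\le cN/\alpha,\qquad\sum_{n<N}\left(\|d_n\|^2+\|\bar\psi_n\|^2\right)\le cN/\sqrt\alpha .
\end{equation}
The unmarked sums below run over $\ell\le n<N$.
By \eqref{eq:gain}, $\sum\E\|g_n\|^2\le c$, and $\sum\|g_n\|^2\le c/\sqrt\alpha$ on $\mathcal A$.

In a rehearsal, $E_n^{(j)}-K_nY_n^{(j)}$ is $\mathcal N(0,\Omega_n)$ and independent of $Y_n^{(j)}$.
The inverse of an $r\ell$-dimensional Wishart matrix with scale $S_n$ and $r\ell+2$ degrees of freedom has mean $S_n^{-1}$.
For a fixed vector $Y$, it follows that
\[
\E[\hat K_{n,a}Y]=K_nY,\qquad\E\|(\hat K_{n,a}-K_n)Y\|^2=\tr(\Omega_n)\,Y^\T S_n^{-1}Y\le c\|Y\|^2 .
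\]
The two groups are independent.
For fixed $(E,Y)$, the score $s_n(E,Y)$ therefore has mean $\|E-K_nY\|^2$ and variance at most $c(\|E\|^4+\|Y\|^4)$.

We now bound three fluctuations.
First, condition on $\omega$, the live run, and the reference rehearsal.
The conditional mean of $\mathcal T$ is $\sum X_n-\sum X_n^{(M)}$, where $X_n^{(M)}$ is the excess error of the reference.
By Lemma \ref{lem:var}, its conditional variance on $\mathcal A$ is at most
\[
\textstyle c\,\ell\sum\left(\|\Psi_n\|^4+\|\Psi_n^{(M)}\|^4\right)\le c\,\ell^3N/\alpha .
\]
Second, $\sum X_n^{(M)}$ has mean zero and variance at most $c\ell N$, by the same lemma.

Third, split $\sum\mu_n$ into its $\ell$ residue classes.
The windows within a class are disjoint.
By \eqref{eq:condvar} and \eqref{eq:crude}, the conditional variances in each class sum to at most $cN/\sqrt\alpha$ on $\mathcal A$.
Stop each martingale just before this bound would be exceeded.
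This changes nothing on $\mathcal A$, and the sum of the stopped martingales has second moment at most $c\ell^2N/\sqrt\alpha$.

Apply Chebyshev's inequality at level $\alpha/5$ to each fluctuation and use \eqref{eq:excess}.
On $\mathcal A$, apart from an event of probability at most $3\alpha/5$,
\[
\textstyle\left|\mathcal T-\sum\|g_n-K_nD_n\|^2\right|\le c\tau .
\]
With no attack, $D_n=0$ and so $\mathcal T\le c_3\tau$ for a suitable $c_3$.
This proves the false alarm bound.
Under an attack, $\mathcal T\le c_3\tau$ gives $\sum\|K_nD_n\|^2\le c\tau$.
The last sum in \eqref{eq:coer} is at most $c\sqrt{\ell N/\alpha}\le c\tau$, by \eqref{eq:crude} and the Cauchy--Schwarz inequality.
Hence $\sum_{n<N}\|d_n\|^2\le c_4\tau$.
The excluded events have total probability at most $\alpha$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\begin{proof}[Proof of Theorem \ref{thm:leak}]
Put $\epsilon=1/(2\sqrt{M+1})$, and draw the $\gamma_n$ independently and uniformly from $\{1,1+\epsilon\}$.
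The attacker draws $\gamma_n'$ afresh from the posterior law of $\gamma_n$ given the rehearsal records, and reports $y_n=(\gamma_n'/\gamma_n)\bar y_n$.
The sequence $\gamma'$ has the same joint law with the rehearsal records as $\gamma$.
The live variables $(e_n,\bar y_n/\gamma_n)$ are independent of $\gamma$, $\gamma'$, and those records.
Averaged over $\gamma$, the detector's data therefore have their attack-free law, and the alarm probability is at most $\alpha$.

For $n\ge1$, the information on $\gamma_n$ is contained in the $M$ pairs $(e_{n-1}^{(j)},y_n^{(j)})$.
The relative entropy of one pair under $1+\epsilon$ with respect to its law under $1$ is
\[
\tfrac12\left((1+\epsilon)^2-1-2\log(1+\epsilon)+\epsilon^2\right)\le\tfrac32\epsilon^2 .
\]
For $M$ pairs it is at most $3/8$, so Pinsker's inequality bounds the total variation distance by $1/2$.
Any guess based on these pairs is then wrong with probability at least $1/4$.
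In particular, $\mathbb P(\gamma_n'\ne\gamma_n)\ge1/4$.

For $n\ge1$, the variables $d_n=(\gamma_n'-\gamma_n)\bar y_n/\gamma_n$ are independent and identically distributed, with $\E d_n^2\ge\epsilon^2/2=1/(8(M+1))$.
By the strong law and Fubini's theorem, the power bound holds almost surely for almost every $\gamma$.
The conditional alarm probability is at most $\alpha$ on a set of $\gamma$ of positive measure, so some $\gamma$ has both properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}]
For (a), normalize the functionals as $a_n^\T\nu_n$ with $a_n^\T\Lambda_na_n=1$.
At the given times, replace $\nu_n$ by $\nu_n-2\Lambda_na_na_n^\T\nu_n$, and rebuild the measurements causally from the modified innovations.
The standard Gaussian variable $a_n^\T\nu_n$ is jointly independent of the watermarks, the other innovations, and $\nu_n-\Lambda_na_na_n^\T\nu_n$.
Changing its sign thus preserves the law of the record.
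By \eqref{eq:chol}, $\sum_{n<N}\|d_n\|^2\ge4\eta^{-1}\sum(a_n^\T\nu_n)^2$, where the last sum is over the given times below $N$.
The strong law gives positive power.

For (b), the attack adds to the covariance of the record a positive semidefinite matrix of rank $rN$.
After whitening, its nonzero eigenvalues $\theta_j$ are at most $\eta\sigma^2$.
The relative entropy is
\[
\textstyle\frac12\sum_j\left(\theta_j-\log(1+\theta_j)\right)\le\frac14rN\eta^2\sigma^4=\frac14\alpha^2,
\]
and Pinsker's inequality completes the proof.
\end{proof}

\end{document}
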